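# Second-Order Optimal Variance and Covariance Estimation under Differential Privacy in the Add-Remove Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax error of variance and covariance estimation under pure differential privacy beyond its leading term. For values in $[0,1]$ and every fixed $\varepsilon>0$, the optimal worst-case mean squared error in the add-remove model is
$$\frac{\sigma^2}{n^2}\Big(1-(\alpha+o(1))\,(12\sigma/n)^{2/3}\Big).$$
Here $n$ is the private dataset size, $\sigma^2$ is the variance of optimal staircase noise, and $-\alpha=-2.338\ldots$ is the largest zero of the Airy function. The lower bound rests on a sharp Cramér–Rao inequality valid for all private mechanisms. One mechanism attains it for all large $n$ and also has the optimal instance-wise leading constant. It follows that, at second order, the two problems are strictly easier than their swap-model counterparts and than mean estimation. We obtain the same type of expansion for every central moment.

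## 1 Introduction

In the add-remove model of differential privacy (DP), the size of a dataset is protected along with its records. Statistics that are normalized by the size therefore cannot be released by adding noise of a public scale.

Kulesza et al. (2024) showed that the minimax error of the mean in this model is $(\sigma^2+o(1))/n^2$, where $\sigma^2=\sigma^2(\varepsilon)$ is the staircase variance of Geng and Viswanath (2014). For variance and covariance, Takakura et al. (2025) proved the lower bound $(\sigma^2-o(1))/n^2$. Their Bézier mechanism has error $(2/\varepsilon^2+o(1))/n^2$, so the two bounds agree as $\varepsilon\to0$. Takakura (2026) then found the optimal instance-wise leading constants for every $\varepsilon$. Their supremum is again $\sigma^2$, so we regard the leading term as known.

These results assign the same constant to all the problems, and they determine neither the sign nor the size of the remainder. This leads to the following question: *How far below the staircase error can a private estimator go on all datasets at once, and does the answer depend on the statistic and the privacy model?*

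We answer it with exact constants.

- We prove a lower bound that is sharp in the second term, for every $\varepsilon$ and every mechanism (Theorem 3.1).
- We construct the *Airy mechanism*, which attains this bound (Theorem 4.3). Under the criterion of Takakura et al. (2025), it is exactly minimax, with no $o(1)$ term, once the minimum dataset size is large enough.
- We separate the add-remove model from the swap model, and we extend both bounds to the mean and all central moments (Theorem 5.1).

In each row below, the optimal normalized error is $\sigma^2\big(1-(\alpha+o(1))(4\kappa\sigma/n)^{2/3}\big)$. A larger $\kappa$ means an easier problem.

| Statistic | Model | $\kappa$ |
|---|---|---|
| mean | add-remove | $1$ |
| variance | swap | $2$ |
| variance, covariance | add-remove | $3$ |
| central moment of order $k\ge3$ | add-remove | $2k+1$ |

### 1.1 Other Related Work

**Second-Order Minimax Theory.** Levit (1980) and Bickel (1981) expressed the second-order risk of a bounded normal mean through a Dirichlet eigenvalue. We borrow their scheme: the squared eigenfunction is the prior, and its logarithmic derivative is the shrinkage. Sudijono et al. (2026) found an Airy correction of relative order $n^{-2/3}$ for randomized experiments, without privacy. Our lower bound must also optimize over the private channel, for which no likelihood is given.

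**Noise Calibration and Duality.** Data-dependent noise scales go back to Nissim et al. (2007). Yamamoto and Shibuya (2026) combine them with staircase noise, and our release step is a truncated construction of this kind. The influence functions in Section 4 are those of Takakura (2026). That paper's preliminary phase spends a budget of order $n^{-2/5}$, which exceeds the term studied here. Dual certificates for optimal noise appear in Koufogiannis et al. (2015). We make our certificate sparse with the random Cayley graph argument of Alon and Roichman (1994).

### 1.2 Notation

The budget $\varepsilon>0$ is fixed. Constants $c,C$ and those in $O(\cdot)$ may depend on $\varepsilon$ and the statistic, but not on the dataset or the estimator. Put
$$b=e^{-\varepsilon},\qquad q=\frac b{1-b},\qquad \bar\gamma^3=q(q+\tfrac12)(q+1),\qquad \gamma=\bar\gamma-q,\qquad \sigma^2=\bar\gamma^2+q(q+1).$$
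Since $q^3<\bar\gamma^3<(q+\frac12)^3$, we have $0<\gamma<\frac12$. Staircase noise has density proportional to
$$g(z)=b^{j(z)},\qquad j(z)=\lceil |z|-\gamma\rceil,$$
and variance $\sigma^2$. For a given $\kappa$, define
$$L=\Big(\frac{2\sigma^2n}{\kappa}\Big)^{1/3},\qquad \Gamma_\kappa(n)=\frac{4\alpha\sigma^4}{L^2}=\alpha\sigma^2\Big(\frac{4\kappa\sigma}{n}\Big)^{2/3}.$$
Finally, let $\varphi(\xi)=\mathrm{Ai}(\xi-\alpha)$ and $\rho=\varphi'/\varphi$ on $(0,\infty)$.

## 2 Problem Setting

A dataset $D$ is a finite multiset of records $x\in[0,1]$ or $(x,y)\in[0,1]^2$. We write $n=|D|$, and $r$ or $r_x,r_y$ for the coordinate means. The main targets are
$$\mathrm{var}(D)=\frac1n\sum_i(x_i-r)^2,\qquad \mathrm{cov}(D)=\frac1n\sum_i(x_i-r_x)(y_i-r_y).$$

**Definition 2.1 (Differential Privacy).** An estimator $\hat f$ is $\varepsilon$-DP if $\Pr[\hat f(D)\in S]\le e^\varepsilon\Pr[\hat f(D')\in S]$ for all measurable $S$ and all neighbors $D,D'$.

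- **Swap Model:** neighbors differ by replacing one record.
- **Add-Remove Model:** neighbors differ by inserting or deleting one record.

We measure the error by
$$R(\hat f,D)=|D|^2\,\mathbb E\big(\hat f(D)-f(D)\big)^2,\qquad R_n(\hat f)=\sup_{|D|=n}R(\hat f,D).$$
The criterion of Takakura et al. (2025) is $\sup_{n\ge n_0}R_n(\hat f)$. We study the sequence $R_n$ itself.

## 3 Lower Bound for Variance and Covariance Estimation

**Theorem 3.1 (Lower bound).** Let $\hat f$ be any $\varepsilon$-DP estimator of the variance or the covariance. In the add-remove model,
$$\max_{n\le N\le n+\sqrt n}R_N(\hat f)\ge\sigma^2-(1+o(1))\Gamma_3(n).$$
In the swap model, $R_n(\hat f)\ge\sigma^2-(1+o(1))\Gamma_2(n)$. The $o(1)$ terms do not depend on $\hat f$.

The proof is in Appendix B.3. The add-remove bound needs a range of sizes. Indeed, $|D|\,\mathrm{var}(D)-|D|/2$ has sensitivity $1/2$, so an estimator built for one size $n$ can have $R_n=\sigma^2/4$.

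The hard datasets have only $O(n^{1/3})$ nonzero records. Binary records do not suffice, because integer-valued noise can have variance below $\sigma^2$. There is also no room for many copies of every point of a fine grid. We show that $O(\log n)$ record values are enough.

For $\phi:\mathbb Z^{d+1}\to\mathbb R$ and $e\in\{\pm e_0,\dots,\pm e_d\}$, write $\nabla_e\phi(m)=\phi(m+e)-\phi(m)$. A *difference of order $i$* is a composition of $i$ such operators.

**Proposition 3.2 (Cramér–Rao inequality).** For every large integer $M$ there are $d=O(\log M)$ and $a_0=1$, $a_1,\dots,a_d\in\{1/M,2/M,\dots,1\}$ with the following property. Let $\ell\le M^{1/3}$ be large. Let $Y_m$, $m\in\Omega\subset\mathbb Z^{d+1}$, be random variables in $\mathbb G=(\mathbb Z+\frac12)/M$, and put $Z_m=\sum_ia_im_i-Y_m$. Let $p$ be a finitely supported probability vector. Assume:

1. $\Pr[Y_m=y]\ge b\Pr[Y_{m'}=y]$ for all $y$ and all $m,m'\in\Omega$ with $\|m-m'\|_1=1$.
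2. $\mathbb EZ_m^2\le\sigma^2+1/\ell$ for all $m\in\Omega$.
3. $\Omega$ contains all points within $l_1$-distance $\sqrt\ell$ of the support of $p$, and every difference of $p$ of order $i\le3$ has $l_1$-norm at most $K\ell^{-i}$.

Then, with $\dot p(m)=\frac12(p(m+e_0)-p(m-e_0))$,
$$\sum_mp(m)\,\mathbb EZ_m^2-2\sigma^2\sum_m\dot p(m)\,\mathbb EZ_m\ \ge\ \sigma^2-O_K(\ell^{-5/2}).$$

The proof is in Appendices B.1 and B.2. After summation by parts, the inequality says that a bias of slope $u$ forces an average error of at least about $\sigma^2(1+2u)$.

## 4 Optimal Mechanism for Swap and Add-Remove Models

This section treats variance and covariance in the add-remove model, with $\kappa=3$, and variance in the swap model, with $\kappa=2$.

### 4.1 Local Sensitivity

Adding a record $z$ changes $f$ by $\psi_D(z)/n+O(n^{-2})$, where
$$\psi_D(x)=(x-r)^2-\mathrm{var}(D)\qquad\text{or}\qquad\psi_D(x,y)=(x-r_x)(y-r_y)-\mathrm{cov}(D).$$
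Let $\|\psi\|_*$ be $\sup|\psi|$ in the add-remove model and $\sup\psi-\inf\psi$ in the swap model. Put $\Delta(D)=\|\psi_D\|_*$.

Call $D$ *oriented* if its coordinate means are at most $1/2$. Every dataset can be oriented by reflections $x\mapsto1-x$, which change $f$ only by a sign and an additive constant. For oriented $D$, let $\delta$ be the sum of the coordinate means. Let $\vartheta$ be the leading monomial of $\psi_D$, namely $x^2$ or $xy$, and put $\theta=\sum_{z\in D}\vartheta(z)$.

**Lemma 4.1.** For oriented $D$, we have $c\le\Delta(D)\le1-c\delta$. If $n$ is large and $\delta,|u|\le n^{-2/5}$, then
$$\|\psi_D+u\vartheta\|_*\le1+u-\kappa\theta/n+O(n^{-4/5}).$$

The proof is in Appendix C.1.

### 4.2 Airy Mechanism

To motivate the construction, suppose we add a bias $h(\theta)/n$ to $f$. Lemma 4.1 suggests a normalized error of about $\sigma^2+2\sigma^2h'+h^2-2\kappa\sigma^2\theta/n$. Requiring this to be constant gives a Riccati equation, which a rescaling of $\rho$ solves.

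Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$h_n(\theta)=\chi\Big(\frac\theta{\sqrt n}\Big)\,\frac{2\sigma^2}{L}\,\rho\Big(\frac{\theta+n^{1/4}}L\Big).$$
For oriented $D$, put
$$H(D)=\chi(8\delta)h_n(\theta),\qquad s(D)=\big\|\psi_D+\chi(8\delta)h_n'(\theta)\,\vartheta\big\|_*.$$
For other $D$, compute both on the oriented copy, and multiply $H$ by the sign that the reflections give to $f$.

**Algorithm 1 (Airy Mechanism).** The input is $D$, and $n_1$ is a large constant.

1. If $n=|D|\le n_1$, output a uniform point of $[-2,2]$ and stop.
2. Set $T=f(D)+H(D)/n$ and $\tau=(1+n^{-0.7})s(D)/n$.
3. Set $\varepsilon_n=\varepsilon-n^{-0.7}$ and $\lambda_n=(n_1/n)^5$.
4. Output $y\in[-2,2]$ with density proportional to
$$\max\big\{\exp\big(-\varepsilon_n\,j((y-T)/\tau)\big),\ \lambda_n\big\}.$$

The density is a step function with $O(\log n)$ pieces. The floor $\lambda_n$ allows both $\tau$ and $\varepsilon_n$ to depend on the private data, so no preliminary estimate is needed.

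**Proposition 4.2.** If $n_1$ is large enough, Algorithm 1 is $\varepsilon$-DP on datasets of all sizes, and
$$R(\hat f,D)=\sigma^2s(D)^2+H(D)^2+O(n^{-0.7}).$$

The proof is in Appendix C.2.

### 4.3 Variance and Covariance Estimation

**Theorem 4.3 (Utility analysis).** Algorithm 1 satisfies
$$R_n(\hat f)\le\sigma^2-\Gamma_\kappa(n)+O(n^{-0.7}).$$
It also satisfies $R(\hat f,D)=\sigma^2\Delta(D)^2+O(n^{-1/2})$, uniformly in $D$.

The proof is in Appendix C.3. The first bound matches Theorem 3.1 in both terms. In the add-remove model, $\sigma^2\Delta(D)^2$ is the local minimax constant of Takakura (2026). The worst-case gain therefore costs nothing in the instance-wise leading term.

**Corollary 4.4.** Consider variance or covariance in the add-remove model. For every $\varepsilon>0$ there is $n_2$ such that:

1. For all $n_0\ge n_2$, we have $\min_{\hat f}\sup_{n\ge n_0}R_n(\hat f)=\sigma^2$, and Algorithm 1 attains the minimum.
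2. For all $n\ge n_2$, Algorithm 1 has strictly smaller $R_n$ than every estimator that is $\varepsilon$-DP in the swap model.

*Proof.* Theorem 4.3 gives $R_n<\sigma^2$ for large $n$. Theorem 3.1 gives $\limsup_nR_n\ge\sigma^2$ for every estimator. The second claim follows from the same theorems and $\Gamma_3=(3/2)^{2/3}\Gamma_2$. ∎

## 5 Extension to General Statistics

Let $\mathrm{cm}_k(D)=\frac1n\sum_i(x_i-r)^k$. Algorithm 1 applies to the mean with $\psi_D(x)=x-r$ and $\vartheta(x)=x$. It applies to $\mathrm{cm}_k$ with $\vartheta(x)=x^k$ and
$$\psi_D(x)=(x-r)^k-\mathrm{cm}_k-k\,\mathrm{cm}_{k-1}\cdot(x-r).$$

**Theorem 5.1.** The add-remove statements of Theorem 3.1, Proposition 4.2 and Theorem 4.3 hold for the mean with $\Gamma_1$ in place of $\Gamma_3$. They hold for $\mathrm{cm}_k$, $k\ge3$, with $\Gamma_{2k+1}$.

The proof is in Appendix D. In particular, the mean is strictly the hardest of these statistics at second order.

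## 6 Conclusion

We have found the second term of the minimax error for variance, covariance and all central moments in the add-remove model, at every privacy level. The results are asymptotic for fixed $\varepsilon$, and we have not optimized the thresholds $n_1,n_2$. For covariance in the swap model we prove only a lower bound. It suffices for Corollary 4.4, but the exact second-order constant there remains open.

## A Auxiliary Results

**Lemma A.1.** Let $W(z)=(1+q)\big((z+q)^2-\bar\gamma^2\big)$. Then:

- (a) $W(z)-bW(z+1)=z^2-\sigma^2$.
- (b) $\int_0^1Wg=0$.
- (c) $\sum_{i\ge0}b^i\big[bW(\gamma+i+1)-2\sigma^2(\gamma+i)\big]=0$.

*Proof.* For (a), expand using $(1-b)(1+q)=1$ and $b(1+q)=q$. The integral in (b) equals
$$(1-b)\int_0^\gamma W+b\int_0^1W=\tfrac23\big(q^3+\tfrac32q^2+\tfrac12q-\bar\gamma^3\big)=0.$$
Since $W(\gamma)=0$, the terms of (c) containing $W$ sum to
$$(1+q)\sum_ib^i(2\bar\gamma i+i^2)=(1+q)^2q(2\bar\gamma+1+2q)=2\sigma^2(1+q)\bar\gamma.$$
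Also $\sum_ib^i(\gamma+i)=(1+q)\bar\gamma$, which proves (c). ∎

We use these standard facts (DLMF §§9.2, 9.7, 9.9). The function $\varphi$ solves $\varphi''=(\xi-\alpha)\varphi$, has a simple zero at $0$, is positive on $(0,\infty)$, and decays superexponentially together with $\varphi'$. Hence
$$\int_0^\infty(\varphi'^2+\xi\varphi^2)=\alpha\int_0^\infty\varphi^2,\qquad \rho'+\rho^2=\xi-\alpha.\tag{1}$$
Moreover, $\mathrm{Ai}'(x)/\mathrm{Ai}(x)\sim-\sqrt x$ uniformly in $|\arg x|\le\pi/2$. Cauchy's estimate and the simple pole at $0$ give $|\rho^{(i)}(\xi)|\le C(\xi^{-1-i}+\xi^{1/2-i})$ for $i\le2$.

**Lemma A.2.** For large real $n$, all $\theta\ge0$ and $i+l\le2$,
$$|\partial_\theta^i\partial_n^lh_n|\le Cn^{-(i+1)/4-l},\qquad 2\sigma^2h_n'+h_n^2\le2\kappa\sigma^2\theta/n-\Gamma_\kappa(n)+O(n^{-3/4}).$$

*Proof.* Let $h^0$ be $h_n$ without the cutoff. Where the cutoff is nonzero, $t=\theta+n^{1/4}$ lies in $[n^{1/4},3\sqrt n]$. There
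$$|\partial_\theta^i\partial_n^lh^0|\le C\big(t^{-1}+\sqrt{t/n}\big)t^{-i}n^{-l}.$$
The Leibniz rule gives the first claim. By (1),
$$2\sigma^2(h^0)'+(h^0)^2=2\kappa\sigma^2t/n-\Gamma_\kappa(n).$$
This gives the second claim for $\theta\le\sqrt n$. For larger $\theta$ the right side is positive, $\chi^2\le\chi\le1$, and the derivative of the cutoff contributes $O(n^{-1/2}\cdot n^{-1/4})$. ∎

## B Proofs for Section 3

### B.1 A Sparse Dual Certificate

Let $\eta=\frac12\min\{|W(\gamma/2)|,W(1-\gamma/2)\}$. Let $V$ be even, zero outside $(-1,1)$, and given on $(0,1)$ by
$$V=W+b\eta\,1_{(0,\gamma/2)}-\eta\,1_{(1-\gamma/2,1)}.$$
On $(0,1)$, $V$ has the sign of $z-\gamma$, and $c|z-\gamma|\le|V|\le C|z-\gamma|$. Lemma A.1(b) gives $\int_0^1Vg=0$.

Put $I=\mathbb G\cap(0,1)$, $I_-=I\cap(0,\gamma]$ and $I_+=I\setminus I_-$. Let $w=|V|g$ and $\omega=\int_0^\gamma|V|$. Then $w(I_\pm)=\omega M+O(1)$.

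Draw $a_1,\dots,a_d$ independently and uniformly from $\{1/M,\dots,1\}$, with $d=\lceil C\log M\rceil$. By Hoeffding's inequality and a union bound over $O(M)$ events, we can fix a draw such that
$$0.9\le\frac1{\omega d}\sum_{i=1}^d(w1_{I_\pm})(z\pm a_i)\le1.1\qquad(z\in I_\mp),\tag{2}$$
$$\Big|\frac1d\sum_{i=1}^d\exp(2\pi\sqrt{-1}\,ta_i)\Big|\le\frac{\omega}{10\max w}\qquad(t=1,\dots,M-1).\tag{3}$$
Give the pair $(z,z')\in I_-\times I_+$ the edge weight
$$A(z,z')=\frac{w(z)w(z')}{\omega d}\,\#\{i\ge1:a_i=z'-z\}.$$

**Lemma B.1.** If $F:I\to\mathbb R$ has $w$-weighted median $c_F$, then
$$\sum_Iw|F-c_F|\le4\sum_{z,z'}A(z,z')|F(z')-F(z)|.$$

*Proof.* View $I$ as a cycle of length $M$. On $I_-\times I_+$, the relation $z'-z\equiv a_i\pmod1$ is the same as $z'-z=a_i$. For $U\subset I_-$ and $U'\subset I_+$, Parseval's identity and (3) therefore give
$$A(U,U')\le\frac{w(U)w(U')}{\omega M}+\frac1{10}\sqrt{w(U)w(U')}.$$
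Suppose $x=w(U\cup U')\le w(I)/2$, so that $x\le1.1\,\omega M$. By (2), the edges leaving $U\cup U'$ have total weight at least
$$0.9x-2A(U,U')\ge0.9x-0.55x-0.1x=x/4.$$
Apply this to $\{F>t\}$ for $t>c_F$ and to $\{F<t\}$ for $t<c_F$, and integrate in $t$. ∎

Define nonnegative functions on $\mathbb G$ by
$$\Lambda_{e_0}(z)=W(z+1)1_{z>0}+\eta1_{(-\gamma/2,0)}(z),$$
$$\Lambda_{e_i}(z)=\frac{(w1_{I_-})(z)\,(w1_{I_+})(z+a_i)}{b\omega d}\qquad(i\ge1).$$
Put $\Lambda_{-e}(z)=\Lambda_e(-z)$ and $a_{\pm e_i}=\pm a_i$. Note that $\Lambda_{\pm e_i}\le C|V|/d$ for $i\ge1$, and that $\Lambda_{e_0}(z)$ is comparable to $1+z^2$ for $z>0$. We have
$$z^2-\sigma^2=\sum_e\big[\Lambda_e(z-a_e)-b\Lambda_e(z)\big]+V_0(z),\tag{4}$$
where $V_0$ is even, $|V_0|\le|V|/10$ and $\sum_IV_0g=O(1)$.

Indeed, the directions $\pm e_0$ contribute $z^2-\sigma^2-V$ by Lemma A.1(a). The other directions contribute $V$ up to a factor in $[0.9,1.1]$, by (2). For $i\ge1$ we have $g(z+a_i)=bg(z)$ on the support of $\Lambda_{e_i}$, so $\sum_IV_0g=\sum_IVg=O(1)$.

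For a signed measure $\mu$ on $\mathbb G$ and a function $F$, write $\langle\mu,F\rangle=\sum_zF(z)\mu(z)$. Put $\|\mu\|=\sum_z(1+z^2)|\mu(z)|$ and $\check\mu(z)=\mu(-z)$, and define
$$\mathcal E(\mu)=\sum_e\sum_z\Lambda_e(z)\,|\mu(z+a_e)-b\mu(z)|.$$
Let $\mathcal E'(\mu)$ be the same sum without $e=\pm e_0$.

**Lemma B.2.** If $\|\mu\|<\infty$, then:

- (a) $|\langle\mu,V_0\rangle|\le\frac25\mathcal E'(\mu)+C\|\mu\|/M$.
- (b) $\sum|V||\mu-c_\mu g|\le C\mathcal E(\mu)$ for some $c_\mu=O(\|\mu\|/M)$. Hence $\sum|V||\mu-\check\mu|\le C\mathcal E(\mu)$.
- (c) $|\langle\mu,F_0\rangle|\le C\mathcal E(\mu)$, where $F_0=b(\Lambda_{e_0}-\Lambda_{-e_0})-2\sigma^2z$.

*Proof.* Apply Lemma B.1 to $\mu/g$ and $\check\mu/g$, with medians $c_+$ and $c_-$. This gives
$$\sum_I|V||\mu-c_+g|+\sum_{-I}|V||\mu-c_-g|\le4\mathcal E'(\mu).$$
Markov's inequality gives $|c_\pm|\le C\|\mu\|/M$. Part (a) now follows from the properties of $V_0$.

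For $z\in(-\gamma/2,0)$ we have $g(z)=1$ and $g(z+1)=b$, so
$$b|c_+-c_-|\le|\mu(z+1)-c_+b|+|\mu(z+1)-b\mu(z)|+b|\mu(z)-c_-|.$$
There are at least $cM$ such points, and $|V(z)|$, $|V(z+1)|$ and $\Lambda_{e_0}(z)$ are bounded below on them. Summing gives $M|c_+-c_-|\le C\mathcal E(\mu)$. This proves (b) with $c_\mu=c_+$.

For (c), put $F(z)=\sum_{i\ge0}b^iF_0(z+i)$ for $z>0$. By Lemma A.1(c), $F$ is a quadratic polynomial vanishing at $\gamma$, minus $b\eta1_{(0,\gamma/2)}$. Thus $|F|\le C|V|$ on $I$, and $|F(z+1)|\le C\Lambda_{e_0}(z)$ for $z>0$. Let $\mu^o=\mu-\check\mu$. Since $F_0$ is odd and $F_0(z)=F(z)-bF(z+1)$ for $z>0$,
$$\langle\mu,F_0\rangle=\sum_IF\mu^o+\sum_{z>0}F(z+1)\big(\mu^o(z+1)-b\mu^o(z)\big).$$
The first sum is $O(\mathcal E(\mu))$ by (b), and the second by the definition of $\mathcal E$. ∎

### B.2 Proof of Proposition 3.2

Let $\nu_m$ be the law of $Z_m$. All weights $\phi$ below are supported within bounded distance of the support of $p$, so every $\nu_m$ that appears is defined. Put $\mu^\phi=\sum_m\phi(m)\nu_m$. Assumption 2 gives $\|\mu^\phi\|\le C\|\phi\|_1$.

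Assumption 1 says that $\nu_m(z+a_e)\ge b\nu_{m-e}(z)$. Hence
$$\varsigma_e^\phi(z)=\sum_m\phi(m)\big[\nu_m(z+a_e)-b\nu_{m-e}(z)\big],\qquad S(\phi)=\sum_e\langle\varsigma_e^\phi,\Lambda_e\rangle$$
are linear in $\phi$ and nonnegative for $\phi\ge0$. Shifting the index $m$ gives
$$\mu^\phi(z+a_e)-b\mu^\phi(z)=\varsigma_e^\phi(z)+b\mu^{\nabla_e\phi}(z).\tag{5}$$
Together with (4) and the bounds on $\Lambda_e$, this yields
$$\langle\mu^\phi,z^2-\sigma^2\rangle=S(\phi)+b\sum_e\langle\mu^{\nabla_e\phi},\Lambda_e\rangle+\langle\mu^\phi,V_0\rangle,\tag{6}$$
$$\mathcal E(\mu^\phi)\le S(|\phi|)+C\max_e\|\mu^{\nabla_e\phi}\|.\tag{7}$$

We first show that smooth mixtures of the error laws are close to the staircase law $\bar g=g/\sum_{\mathbb G}g$.

**Lemma B.3.** With $N(\phi)=\|\phi\|_1+\ell\max_e\|\nabla_e\phi\|_1$,
$$S(|\phi|)\le CN(\phi)/\ell,\qquad\Big\|\mu^\phi-\Big(\sum_m\phi(m)\Big)\bar g\Big\|\le CN(\phi)/\sqrt\ell.$$

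*Proof.* Taking positive or negative parts does not increase $N$, so assume $\phi\ge0$. Write $\mu=\mu^\phi$ and $N=N(\phi)$. Assumption 2, (6), (7) and Lemma B.2(a) give $S(\phi)\le\frac25S(\phi)+CN/\ell$. This proves the first claim, and (7) then gives $\mathcal E(\mu)\le CN/\ell$.

Let $u=|\mu-c_\mu g|$, and let $B_\pm$ be the points of $\mathbb G$ within $\ell^{-1/2}$ of $\pm\gamma$. By Lemma B.2(b), $u$ has mass $O(N/\sqrt\ell)$ on $(-1,1)\setminus(B_+\cup B_-)$.

Since $\gamma<1/2$, this set contains $B_+-1$. The measure $|c_\mu|g$ gives mass $O(N/\sqrt\ell)$ to any interval of length $2\ell^{-1/2}$. So (5), with $e=-e_0$, gives
$$0\le b\mu(B_+)\le\mu(B_+-1)+CN/\ell=O(N/\sqrt\ell).$$
The same holds for $B_-$. Thus $u$ has mass $O(N/\sqrt\ell)$ on all of $(-1,1)$.

For $z>0$ we have $u(z+1)\le bu(z)+|\mu(z+1)-b\mu(z)|$, and symmetrically for $z<0$. Iterating gives
$$\|u\|\le C\sum_{|z|<1}u(z)+C\mathcal E(\mu)=O(N/\sqrt\ell).$$
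Comparing total masses lets us replace $c_\mu g$ by $(\sum\phi)\bar g$. ∎

Every second difference $\phi$ of $p$ has sum zero and $N(\phi)=O(\ell^{-2})$. Therefore
$$\|\mu^\phi\|=O(\ell^{-5/2}),\qquad S(|\phi|)=O(\ell^{-3}),\tag{8}$$
and the same holds for bounded translates of $\phi$.

Fix an integer $t\ge1$. Expanding $p(m\pm te)\ge0$ gives
$$|\nabla_ep(m)|\le p(m)/t+\sum_{|i|\le t}|\nabla_e^2p(m+ie)|.$$
By (7) and (8),
$$\mathcal F:=\max_e\mathcal E(\mu^{\nabla_ep})\le S(p)/t+O_t(\ell^{-5/2}).\tag{9}$$

We now estimate the last two terms of (6) for $\phi=p$. The identity $\nabla_ep+\nabla_{-e}p=-\nabla_e\nabla_{-e}p$ and (8) give
$$b\sum_e\langle\mu^{\nabla_ep},\Lambda_e\rangle=b\sum_{i=0}^d\langle\mu^{\nabla_{e_i}p},\Lambda_{e_i}-\Lambda_{-e_i}\rangle+O(\ell^{-5/2}).$$
Each term with $i\ge1$ is $O(\mathcal F/d)$, by Lemma B.2(b). By Lemma B.2(c) and (8), the term with $i=0$ is $2\sigma^2\langle\mu^{\dot p},z\rangle+O(\mathcal F+\ell^{-5/2})$.

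For the term with $V_0$, let $\mu=\mu^p+\check\mu^p$. By (5),
$$\mu(z+a_e)-b\mu(z)=\varsigma_e^p(z)+\varsigma_{-e}^p(-z)+b\big[\mu^{\nabla_ep}(z)+\mu^{\nabla_{-e}p}(-z)\big].$$
Up to a measure of norm $O(\ell^{-5/2})$, the bracket equals $\mu^{\nabla_ep}-\check\mu^{\nabla_ep}$. Lemma B.2(b) then gives $\mathcal E'(\mu)\le2S(p)+O(\mathcal F+\ell^{-5/2})$. Since $V_0$ is even and $M\ge\ell^3$, Lemma B.2(a) gives
$$|\langle\mu^p,V_0\rangle|\le\tfrac25S(p)+O(\mathcal F+\ell^{-5/2}).$$

Substituting both estimates into (6),
$$\langle\mu^p,z^2\rangle-2\sigma^2\langle\mu^{\dot p},z\rangle-\sigma^2\ge\tfrac35S(p)-C\mathcal F-O(\ell^{-5/2}),$$
where $C$ does not depend on $t$. Choose $t\ge2C$ in (9) and use $S(p)\ge0$. ∎

### B.3 Proof of Theorem 3.1

A covariance estimator applied to records $(x,x)$ estimates the variance, so it suffices to treat univariate statistics. We handle the mean ($k=1$), the variance ($k=2$) and $\mathrm{cm}_k$ ($k\ge3$) together. Put $c_1=0$, $c_2=1$ and $c_k=k$ for $k\ge3$. Let $\iota=1$ in the add-remove model and $\iota=0$ in the swap model. In all our cases, $\kappa=2c_k+\iota$.

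Fix a probability density $\pi\propto\varphi^2\chi_0^{1000}$, where $\chi_0\ge0$ is smooth with compact support in some interval $(0,B)$. Then $|\pi^{(i)}|\le C\pi^{1-i/1000}$ for $i\le3$. Constants may now depend on $\pi$. Take $M=n$ and $\ell=L^{0.9}$.

**Step 1: Datasets.** Let $\Omega$ be the set of $m$ with $0\le m_0\le BL$ and $0\le m_i\le3\ell$ for $i\ge1$. The dataset $D_m$ contains $m_i$ copies of $a_i^{1/k}$ for each $i$. We add $n$ zeros in the add-remove model, and pad with zeros to size $n$ in the swap model. Adjacent indices give neighboring datasets.

Put $P_l=\sum_im_ia_i^{l/k}$ and $\theta=P_k$. Then $|D_m|=n+\iota P_0\le n+\sqrt n$, and
$$nf(D_m)=\theta-\frac{\iota P_0\theta+c_kP_1P_{k-1}}n+O(L^3/n^2).$$
Let $\xi=\theta/L$ and $\zeta=(P_0-\theta,P_1-\theta,P_{k-1}-\theta)/L$. The vector $\zeta$ does not depend on $m_0$, and $|\zeta|=O(d\ell/L)=O(L^{-0.09})$. Since $L^3/n=2\sigma^2/\kappa$, there is a fixed quadratic polynomial $Q$ with
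$$nf(D_m)=\theta+\frac{Q(\xi,\zeta)}L+O(L^{-3}),\qquad Q(\xi,0)=-\frac{2\sigma^2}\kappa(\iota+c_k)\xi^2.$$
Let $R^*=\max_{m\in\Omega}R(\hat f,D_m)$. We may assume $R^*\le\sigma^2$, since otherwise there is nothing to prove.

**Step 2: Prior.** Fix a nonzero smooth $\beta\ge0$ supported in $[1,2]$. Define
$$U(\xi,\zeta)=-\sigma^{-2}\int_0^\xi\big(Q(t,\zeta)-Q(t,0)\big)\,dt,\qquad p(m)\propto\pi(\xi)\exp(U(\xi,\zeta))\prod_{i=1}^d\beta(m_i/\ell).$$
Both $U$ and $\partial_\xi U$ are $O(L^{-0.09})$. For fixed $m_1,\dots,m_d$, the variable $\xi$ runs over a grid of mesh $1/L$ that covers the support of $\pi$.

A unit step changes $(\xi,\zeta)$ by $O(1/L)$, and a difference of order $i$ affects at most $i$ of the factors $\beta$. Also $d\ell=o(L)$, so the support of $p$ lies well inside $\Omega$. Thus Assumption 3 of Proposition 3.2 holds with $K$ independent of $n$.

**Step 3: Post-processing.** Put $h=\sigma^2\pi'/(\pi+L^{-2})$. The bounds on $\pi^{(i)}$ show that $h,h',h''=O(L^{0.01})$. Let $G$ be $h$ plus a fixed smooth compactly supported function that equals $Q(\cdot,0)$ on $[0,B+1]$.

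Let $X=n\hat f(D_m)$, and let $Y_m$ be $X-G(X/L)/L$ rounded to $\mathbb G$. This is a post-processing of $\hat f$, so Assumption 1 holds. The variable $Z=\theta-Y_m$ differs from $nf(D_m)-X$ by $O(L^{-0.99})$, so Assumption 2 holds as well.

Put $u=Q(\xi,\zeta)-G(\xi)=-h-\sigma^2\partial_\xi U$. Since $\sigma^2\pi'=\pi h+L^{-2}h$, Taylor expansion of the centered difference gives
$$\|\sigma^2\dot p+pu/L\|_1=O(L^{-2.99}).\tag{10}$$

**Step 4: Risk.** We have $X/L=\xi-Z/L+O(L^{-1.99})$. Expanding $G$ at $\xi$ gives
$$nf(D_m)-X=Z+\frac uL+\frac{G'(\xi)Z}{L^2}+O\big(L^{-1.99}|Z|\min\{1,|Z|/L\}+L^{-2.98}\big).$$
The square of this quantity is
$$Z^2+\frac{2uZ}L+\frac{u^2+2G'(\xi)Z^2}{L^2}+O\big(L^{-1.99}Z^2\min\{1,|Z|/L\}+L^{-2.9}(1+Z^2)\big).$$

Let $\bar R$ be its expectation, averaged over $p$. Lemma B.3 gives $\|\mu^p-\bar g\|=O(L^{-0.45})$, so the error term averages to $o(L^{-2})$. We have $N(pG')=O(L^{0.01})$ and $\langle\bar g,z^2\rangle=\sigma^2+O(1/M)$. By the same lemma, replacing $G'Z^2$ with $\sigma^2G'$ changes $\bar R$ by $o(L^{-2})$. Proposition 3.2 and (10) bound the first two terms. Hence
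$$\bar R\ge\sigma^2+L^{-2}\sum_mp(m)\big(u^2+2\sigma^2G'(\xi)\big)-o(L^{-2}).$$

By Step 2, the sum equals
$$\int\pi\,\big(h^2+2\sigma^2h'+2\sigma^2\partial_\xi Q(\xi,0)\big)\,d\xi+o(1).$$
Write $\mathcal I=\int\pi'^2/\pi$ and $\bar\xi=\int\xi\pi$. Dominated convergence gives $\int\pi h^2\to\sigma^4\mathcal I$ and $\int\pi h'=-\int\pi'h\to-\sigma^2\mathcal I$. Therefore
$$\bar R\ge\sigma^2-\frac{\sigma^4}{L^2}\Big(\mathcal I+\frac{8(\iota+c_k)}\kappa\bar\xi+o(1)\Big).$$
The definition of $R^*$ gives
$$\bar R\le R^*\sum_mp(m)(1+\iota P_0/n)^{-2}=R^*\Big(1-\frac{4\iota\sigma^2\bar\xi}{\kappa L^2}+o(L^{-2})\Big).$$
Combining the two bounds and using $\kappa=2c_k+\iota$,
$$R^*\ge\sigma^2-\frac{\sigma^4}{L^2}\big(\mathcal I+4\bar\xi+o(1)\big).$$

Finally, take $\chi_0$ equal to $1$ on $[2/t,t]$ and to $0$ outside $[1/t,t+1]$, with rescaled smooth transitions. Since $\varphi(\xi)=O(\xi)$ near $0$, (1) shows that
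$$\mathcal I+4\bar\xi=4\int\big(((\sqrt\pi)')^2+\xi\pi\big)\longrightarrow4\alpha\qquad(t\to\infty).$$
Letting $n\to\infty$ and then $t\to\infty$ proves the theorem. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

The polynomial $\psi_D$ has bounded degree and a nonconstant monomial with coefficient $1$. Equivalence of norms gives $\Delta\ge c$.

For variance, both $(x-r)^2$ and $\mathrm{var}(D)$ lie in $[0,(1-r)^2]$. So $\Delta\le1-\delta$ in either model. For covariance, $-r_xr_y\le\mathrm{cov}(D)\le1/4$, and hence
$$-\tfrac34\le\psi_D\le(1-r_x)(1-r_y)+r_xr_y\le1-\delta/2.$$
This proves the first claim.

Up to $O(\delta^2)$ in its coefficients, $\psi_D+u\vartheta$ equals
$$(1+u)x^2-2rx-\theta/n\qquad\text{or}\qquad(1+u)xy-r_yx-r_xy-\theta/n.$$
These polynomials tend to $\vartheta$ in $C^1$ as $n\to\infty$, so their largest modulus is attained at the all-ones record. Each of $r,r_x,r_y$ is at least $\theta/n$, which gives the add-remove bound with $\kappa=3$.

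The minimum of the first polynomial is $-\theta/n-O(\delta^2)$. Its oscillation is therefore $1+u-2r+O(\delta^2)$, which gives the swap bound with $\kappa=2$. ∎

### C.2 Proof of Proposition 4.2

**Privacy.** At $n=n_1$, step 4 also gives the uniform density. It therefore suffices to consider neighbors $D,D'$ with sizes $n,n'\ge n_1$. Constants in this part do not depend on $n_1$.

The correction vanishes when $\delta\ge1/4$. So if it is present for either dataset, both are oriented by the same reflections. Between neighbors, $\delta$ and the coefficients of $\psi_D$ change by $O(1/n)$. The statistic $\theta$ changes by $\pm\vartheta(z)$ or by $\vartheta(z')-\vartheta(z)$, according to the model. Lemma A.2 and Taylor's theorem give
$$n|T'-T|\le s(D)+O(n^{-3/4}),\qquad|s(D')-s(D)|=O(n^{-3/4}).$$
Moreover, $s=\Delta+O(n^{-1/2})$ is bounded above and below. Hence
$$|T'-T|\le(1-\tfrac12n^{-0.7})\tau,\qquad\tau'/\tau=1+O(n^{-3/4}).$$

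Let $u_D(y)$ be the unnormalized density. We claim that $u_{D'}(y)\ge\exp(-\varepsilon_n-O(1/n))\,u_D(y)$. This is immediate if $u_D(y)=\lambda_n$. Otherwise $J=j((y-T)/\tau)$ is $O(\log n)$, and
$$|y-T'|\le(J+\gamma+1-\tfrac12n^{-0.7})\tau\le(J+\gamma+1)\tau',$$
because $n^{-3/4}\log n=o(n^{-0.7})$. Thus $j((y-T')/\tau')\le J+1$. The claim follows from $(J+1)|\varepsilon_{n'}-\varepsilon_n|=O(1/n)$.

The normalizing constant is $4\lambda_n+\tau A_n$, where
$$A_n=\int_{\mathbb R}\big(e^{-\varepsilon_nj(z)}-\lambda_n\big)_+\,dz.$$
Here the integrand vanishes for $|z|>C\log n$, so the corresponding outputs lie inside $[-2,2]$. For $|z|\le C\log n$, both terms of the integrand change by factors $1+O(1/n)$ when $n$ is replaced by $n'$. Therefore
$$|A_{n'}-A_n|\le\frac Cn(A_n+\lambda_n\log n).$$
Since $\tau\log n\le1$, the normalizing constant changes by a factor $1+O(n^{-3/4})$. The total privacy loss is at most $\varepsilon-n^{-0.7}+O(n^{-3/4})$, which is below $\varepsilon$ when $n_1$ is large.

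**Utility.** With probability $O(n^{-4})$ the output is uniform on $[-2,2]$. Otherwise it is $T+\tau Z$, where $Z$ has the even density $(e^{-\varepsilon_nj}-\lambda_n)_+/A_n$. We have
$$\int(1+z^2)\,\big|(e^{-\varepsilon_nj}-\lambda_n)_+-g\big|\,dz=O(n^{-0.7}).$$
So $\mathbb EZ=0$ and $\mathbb EZ^2=\sigma^2+O(n^{-0.7})$, and the formula for $R(\hat f,D)$ follows. ∎

### C.3 Proof of Theorem 4.3

We may assume that $D$ is oriented. Lemma A.2 gives $H^2=O(n^{-1/2})$ and $s=\Delta+O(n^{-1/2})$. With Proposition 4.2, this proves the instance-wise statement.

If $\delta>n^{-2/5}$, that statement and Lemma 4.1 give $R(\hat f,D)\le\sigma^2-cn^{-2/5}$. This is below $\sigma^2-\Gamma_\kappa(n)$ for large $n$.

If $\delta\le n^{-2/5}$, then $\chi(8\delta)=1$. Apply Lemma 4.1 with $u=h_n'(\theta)$, and then Lemma A.2:
$$R(\hat f,D)\le\sigma^2+2\sigma^2h_n'+h_n^2-2\kappa\sigma^2\theta/n+O(n^{-0.7})\le\sigma^2-\Gamma_\kappa(n)+O(n^{-0.7}).\qquad∎$$

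## D Proofs for Section 5

Appendix B.3 already covers the lower bounds of Theorem 5.1. The mean and $\mathrm{cm}_k$ are polynomials in the normalized moments, are bounded by $1$ in modulus, and have the reflection symmetry of Section 4.1. Appendices C.2 and C.3 therefore apply once Lemma 4.1 is verified. The bound $\Delta\ge c$ holds as before.

For the mean, $\Delta=1-r$. For small $u$ and $r$, we have $\|\psi_D+u\vartheta\|_*=1+u-\theta/n$. So Lemma 4.1 holds with $\kappa=1$.

Let $k\ge3$ and $t=1-r\ge r$. For $i\ge2$,
$$-r^i\le\mathrm{cm}_i\le t^{i-2}\,\mathrm{var}(D)\le rt^{i-1}.$$
Treating $x\ge r$ and $x<r$ separately gives
$$-(k+2)rt^{k-1}\le\psi_D(x)\le t^k+r^k+kr^2t^{k-2}.$$
By the binomial theorem, the right side is at most $1-krt^{k-1}\le1-k2^{1-k}r$. The left side is at least $-(1+2/k)(1-1/k)^{k-1}\ge-20/27$. Hence $\Delta\le1-c\delta$.

Up to $O(\delta^2)$ in its coefficients, $\psi_D+u\vartheta$ equals
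$$(1+u)x^k-krx^{k-1}-k\Big(\frac1n\sum_ix_i^{k-1}\Big)x-\frac\theta n.$$
For large $n$ its largest modulus is attained at $x=1$. Both $r$ and $\frac1n\sum_ix_i^{k-1}$ are at least $\theta/n$, so the value there is at most $1+u-(2k+1)\theta/n$. This is Lemma 4.1 with $\kappa=2k+1$. ∎
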